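# Exact Optimality of Operator-Like Wavelets for Weakly Correlated Sparse AR(1) Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pad and Unser proved that operator-like wavelets represent sparse symmetric-α-stable (SαS) AR(1) processes better than the discrete cosine transform. They also observed numerically that, for $0<\alpha\le1$, no orthogonal transform seems to do better. We prove this for the whole range $0<\alpha\le1$ when the correlation parameter $\rho$ satisfies $\rho^\alpha\le q_0$, where $q_0>0$ is an absolute constant. The operator-like wavelets then attain the least mutual information per sample among all $N\times N$ orthogonal transforms, up to $O(1/N)$. Moreover, every asymptotically optimal transform consists almost entirely of approximate translates of these wavelets. The same conclusions hold for the error of coefficient-wise denoising when the noise and the correlation are small. The threshold $\alpha=1$ is sharp: for $1<\alpha<2$, the wavelets are strictly suboptimal at every positive correlation. In that range we also determine the optimum at weak correlation, for both criteria. It is attained by an all-pass filter.

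## I. Introduction

Many coding and denoising schemes expand a signal in an orthonormal basis and then treat each coefficient separately. Their quality depends on how much dependence the expansion leaves. For Gaussian AR(1) processes, the Karhunen-Loève transform removes all of it, and the discrete cosine transform (DCT) does so asymptotically [2], [3].

For sparse signals, experiments with independent-component analysis (ICA) point instead to wavelets [4], [5]. Proofs of optimality over all orthonormal bases are rare, since the problem is not convex. One example is the study of the spike process by Bénichou and Saito [6].

The closest work to ours is that of Pad and Unser [1]. They evaluated two performance criteria for SαS AR(1) processes. Their main theorem states that, for $\alpha<2$, the operator-like wavelet transform (OpWT) of Khalidov and Unser [7] asymptotically beats the DCT on both. Their numerical optimization suggested that the OpWT is the best orthogonal transform when $\alpha\le1$. Later, Pad, Alishahi, and Unser [8] optimized the denoising of self-similar stable processes within a family of wavelets. To our knowledge, the global optimum has not been determined for any non-Gaussian stable AR(1) model with $0<\rho<1$.

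In this paper, we replace the comparison with the DCT by a comparison with every orthogonal transform, under the assumption of weak correlation. We identify the optimum for every $\alpha\in(0,2)$ and show that its nature changes at $\alpha=1$. The proof borrows three classical ideas: cyclic reduction [10], Peierls' counting of defects [11], and Löwdin's symmetric orthogonalization [12].

Sections II and III recall the criteria, the model, and the wavelets. Section IV formulates the optimization problem at each dyadic scale. The theorems are stated in Section V, discussed in Section VI, and proved in the appendices.

## II. Performance Measures

Let $\mathbf s\in\mathbb R^N$ be random, let $\mathbf H$ be a real orthogonal matrix with rows $h_1,\dots,h_N$, and let $\mathbf y=\mathbf{Hs}$. We use the two criteria of [1].

*1) Compression:* The redundancy of coding the coefficients separately is the normalized Kullback-Leibler divergence
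$$\mathrm R(\mathbf H)=\tfrac1N\,\mathbb D(p_{\mathbf y}\,\|\,p_{y_1}\cdots p_{y_N}).$$

*2) Denoising:* In white Gaussian noise of variance $\sigma^2$, the best coefficient-wise estimator has the error
$$\mathrm{MSE}(\mathbf H)=\tfrac1N\sum_n\mathbb E\big(y_n-\mathbb E\{y_n\mid y_n+\sigma z\}\big)^2,$$
where $z$ is an independent standard Gaussian variable.

## III. Modeling and Wavelet Analysis of SαS AR(1) Processes

### A. SαS AR(1) Processes

Sampling the solution of $(\mathrm D+\kappa\mathrm I)s=w$ with step $T$ leads to the model of [1],
$$s_j=\rho s_{j-1}+w_j,\qquad s_0=0,\qquad \rho=\mathrm e^{-\kappa T}\in(0,1].$$
We write it as $\mathbf{Ls}=\mathbf w$. The $w_j$ are independent, and units are chosen so that their characteristic function is $\mathrm e^{-|\omega|^\alpha}$. We set $q=\rho^\alpha$.

For a number, put $[x]=|x|^\alpha$. For a vector or matrix, let $[x]$ be the sum of this quantity over all entries. We call $[x]$ the *mass* of $x$. We have $y_n=\sum_jf_n(j)w_j$, where
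$$f_n(j)=\sum_{i\ge j}\rho^{i-j}h_n(i),\qquad 1\le j\le N,\tag{1}$$
is the *kernel* of $h_n$. By stability, $y_n$ has the law of $[f_n]^{1/\alpha}w_1$.

### B. Operator-Like Wavelets

At level $k\ge0$, put $m=2^k$ and $r=\rho^m$. The wavelet of level $k$ is the unit vector proportional to $(-r\ell,\ell)$, where $\ell=(1,\rho,\dots,\rho^{m-1})$. For $N=2^K$, the OpWT consists of $N/2^{k+1}$ disjoint translates of this vector for each $k<K$, together with the normalized vector $(1,\rho,\dots,\rho^{N-1})$. Let $\mathcal W\subset\ell_2(\mathbb Z)$ be the set of all integer translates of the wavelets of all levels, with either sign.

Define
$$b_t=\rho^t\,\frac{1-\rho^{2(m-t)}}{1-\rho^{2m}}\quad(0\le t\le m),\qquad E_k=\frac{(1-\rho^2)(1+r^2)}{1-r^2},$$
taking limits if $\rho=1$. By (1), the kernel of a level-$k$ wavelet equals $E_k^{-1/2}b_t$ at distance $t<m$ from its center and vanishes elsewhere. Its mass is
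$$M_k=E_k^{-\alpha/2}\Big(1+2\sum_{t=1}^{m-1}b_t^\alpha\Big).\tag{2}$$

## IV. Search for the Optimal Transformation

Call $\Psi:(0,\infty)\to\mathbb R$ *admissible* if it is $C^3$ and $\Psi'>0$. We minimize
$$\mathcal C(\mathbf H)=\frac1N\sum_{n=1}^N\Psi([f_n]).$$
Both criteria have this form [1]. Since $\det\mathbf L=1$, the choice $\Psi=\log$ gives $\mathcal C=\alpha\mathrm R$. The choice $\Psi=\nu$ gives $\mathcal C=\mathrm{MSE}$, where $\nu(t)$ is the least mean-square error in estimating $t^{1/\alpha}w_1$ from $t^{1/\alpha}w_1+\sigma z$.

**Property 1.** *For $0<\alpha<2$ and $\sigma>0$, the function $\nu$ is admissible. There is $\sigma_0(\alpha)>0$ such that $\nu''(1)<0$ for $\sigma\le\sigma_0(\alpha)$.*

The proof is in Appendix A.

We now pose the problem at level $k$, for $\rho<1$. For a finitely supported $f$ on $\mathbb Z$, let $h_f(j)=f(j)-\rho f(j+1)$. Call $f$ *harmonic* at $j$ if
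$$(1+\rho^2)f(j)=\rho f(j-1)+\rho f(j+1).$$
If $f$ is harmonic outside $m\mathbb Z$, it is determined by $g(j)=f(mj)$ through $f(mj+t)=b_tg(j)+b_{m-t}g(j+1)$. On each block, $h_f(mj+t)$ is proportional to $\rho^t$. Summing over blocks gives $\|h_f\|_2^2=E_k\langle g,g\rangle$, where
$$\langle g,g'\rangle=g^\top(I-aS)g',\qquad a=\frac r{1+r^2},\qquad S_{ij}=\mathbf 1_{|i-j|=1}.$$
The mass of $f$ is
$$\mu(g)=[g]+\sum_j\sum_{t=1}^{m-1}[b_tg(j)+b_{m-t}g(j+1)].\tag{3}$$
The normalized mass and the cost of $g$ are
$$M(g)=\mu(g)\big(E_k\langle g,g\rangle\big)^{-\alpha/2},\qquad \operatorname{cost}(g)=\Psi(M(g)).$$

The unit impulses $g=\delta_i$ represent the wavelets of level $k$. Also, $f$ is harmonic at $mi$ exactly when $\langle g,\delta_i\rangle=0$. Hence the vectors orthogonal to all odd impulses are the vectors of level $k+1$, with unchanged cost.

A *level-$k$ basis of length $n$* is a $\langle\cdot,\cdot\rangle$-orthogonal basis of the vectors supported on the nodes $\{1,\dots,n\}$. We improve an arbitrary such basis in three steps.

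1. Replace it by a basis of exponentially localized vectors.
2. Remove the places where narrow and wide vectors fail to alternate.
3. Turn the narrow vectors into exact impulses, and pass the others to level $k+1$.

## V. Results for Different Transformations

Our main result identifies the optimum for $\alpha\le1$.

**Theorem 1.** *Let $\Psi$ be admissible with $\Psi''(1)<0$. There are $q_0>0$ and $C$, depending only on $\Psi$, with the following property. Let $0<\alpha\le1$ and $\mathrm e^{-\alpha\kappa T}\le q_0$, and put $\Lambda=\sum_{k\ge0}2^{-k-1}\Psi(M_k)$.*

1. *For every $N$ and every orthogonal $\mathbf H$,*
$$\mathcal C(\mathbf H)\ge\Lambda-C/N.$$
*For dyadic $N$, we have $|\mathcal C(\mathrm{OpWT})-\Lambda|\le C/N$.*

2. *If $N\to\infty$ and $\mathcal C(\mathbf H_N)\to\Lambda$, then the rows of $\mathbf H_N$ satisfy*
$$\frac1N\sum_{n=1}^N\operatorname{dist}_{\ell_2}(h_n,\mathcal W)\to0.$$

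The proof is in Appendix B. For $\Psi=\log$, the constant $q_0$ is absolute, and we obtain
$$\lim_{N\to\infty}\min_{\mathbf H}\mathrm R(\mathbf H)=\lim_{N\to\infty}\mathrm R(\mathrm{OpWT})=\frac1\alpha\sum_{k\ge0}2^{-k-1}\log M_k.\tag{4}$$
This covers every process with $\alpha\le1$ and $\kappa>0$ that is sampled with step $T\ge\log(1/q_0)/(\alpha\kappa)$. By Property 1, we also have
$$\lim_{N\to\infty}\min_{\mathbf H}\mathrm{MSE}(\mathbf H)=\lim_{N\to\infty}\mathrm{MSE}(\mathrm{OpWT})$$
whenever $\alpha\le1$, $\sigma\le\sigma_0(\alpha)$, and $q\le q_0(\alpha,\sigma)$.

**Note 1.** In the Cauchy case $\alpha=1$, the value (4) is $\log(1+\rho)$. Indeed, with $l_k=\log(1-\rho^{2^k})$, formula (2) gives
$$\log M_k=\log\tfrac{1+\rho}{1-\rho}+(2l_k-l_{k+1})+\tfrac12(2l_{k+1}-l_{k+2}-l_1),$$
and the series telescopes.

For $\alpha>1$, define the *all-pass transform* $\mathrm{APT}=(\mathbf{LL}^\top)^{-1/2}\mathbf L$, which is the Löwdin orthogonalization of the whitening matrix. Let $\varphi$ be the sequence of Fourier coefficients of $|1-\rho\mathrm e^{\mathrm j\omega}|^{-1}$.

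**Theorem 2.** *Let $1<\alpha<2$ and let $\Psi$ be admissible.*

1. *For every $\kappa\ge0$, there is $c>0$ such that $\min_{\mathbf H}\mathcal C(\mathbf H)\le\mathcal C(\mathrm{OpWT})-c$ for all dyadic $N\ge8$.*

2. *There are $\rho_0>0$ and $C$, depending on $\alpha$ and $\Psi$, such that for $\rho\le\rho_0$, every $N$, and every orthogonal $\mathbf H$,*
$$\mathcal C(\mathbf H)\ge\Psi([\varphi])-CN^{-\alpha/2},\qquad|\mathcal C(\mathrm{APT})-\Psi([\varphi])|\le C/N.$$

The proof is in Appendix C. This theorem applies to $\mathrm R$, and to $\mathrm{MSE}$ at every noise level.

## VI. Summary and Future Studies

At weak correlation, we have solved the orthogonal ICA problem for sparse stable AR(1) processes in the limit of long signals. Operator-like wavelets are optimal for $\alpha\le1$, as the experiments in [1] suggested, and an all-pass filter is optimal for $1<\alpha<2$.

We have not computed $q_0$ or $\rho_0$, and the values implicit in the proofs are small. In particular, Theorem 1 does not cover the values $\rho=0.9$ and $\rho=1$ used in those experiments. It remains to find the exact region of $(\alpha,\rho)$ in which the wavelets are optimal. The restriction on $\sigma$ could be removed by proving that $\nu''(1)<0$ at all noise levels.

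## Appendix A: Proof of Property 1

The density $p$ of $w_1$ is smooth and comparable to $(1+|x|)^{-1-\alpha}$, and each of its derivatives is $O((1+|x|)^{-1-\alpha})$ [13]. The density $\mathbb E\,p(x-\tau z)$ of $w_1+\tau z$ inherits these bounds, including for derivatives in $\tau$, locally uniformly in $\tau\in\mathbb R$. By dominated convergence, its Fisher information $J(\tau)>0$ is smooth on $\mathbb R$.

Stein's formula [9], [1] reads
$$\nu(t)=\sigma^2-\sigma^4t^{-2/\alpha}J(\sigma t^{-1/\alpha}).$$
Hence $\nu$ is smooth, and $\sigma^{-4}\nu''(1)\to-\frac2\alpha(\frac2\alpha+1)J(0)<0$ as $\sigma\to0$.

To prove $\nu'>0$, let $Y=t^{1/\alpha}w_1+\sigma z$ and $Y'=Y+s^{1/\alpha}w_2$, with $0<s\le1$. Estimating the signal or the noise gives the same error. With $F(Y)=\mathbb E\{\sigma z\mid Y\}$, it follows that
$$\nu(t+s)-\nu(t)=\mathbb E\operatorname{Var}\{F(Y)\mid Y'\}.$$
The continuous function $F=-\sigma^2p_Y'/p_Y$ is nonconstant on some compact interval $I$. By the lower bound on $p$, the density of $(Y,Y')$ is at least $cs$ on $I\times[0,1]$. The difference above is therefore at least $cs\min_x\int_I(F-x)^2$, so $\nu'(t)>0$. ∎

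## Appendix B: Proof of Theorem 1

Rescale $\Psi$ so that $\Psi'(1)=1$, and put $\gamma=-\Psi''(1)>0$. We choose small constants $\varepsilon,\eta>0$ first, and then $q_0$ much smaller than $\varepsilon$ and $\eta^2$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\Psi$. Constants $c'>0$ may also depend on $\varepsilon$ and $\eta$. All estimates are uniform in $\alpha$, $k$, and $n$.

Fix a level $k$ and put $p=[a]$, so that $a\le p\le q^{2^k}\le q$. We repeatedly use $[xy]=[x][y]$, $[x+y]\le[x]+[y]$, and $|x|\le[x]$ for $|x|\le1$.

### A. Local Estimates

Let $A=\sum_{t=1}^{m-1}[b_t]=O(q)$. By (3),
$$\big|\mu(g)-\mu(g')-[g]+[g']\big|\le2A[g-g'].\tag{5}$$
Also, $E_k=1+O(q)$. Thus $M$ and the cost are Lipschitz with respect to $[\cdot]$ near each $\delta_i$.

If $x(i)=0$, then $\langle\delta_i+x,\delta_i+x\rangle=1-2a(x(i-1)+x(i+1))+\langle x,x\rangle$. Hence, if $x(i)=x'(i)=0$ and $[x],[x']\le\varepsilon$,
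$$\operatorname{cost}(\delta_i+x)-\operatorname{cost}(\delta_i+x')=[x]-[x']+O(\varepsilon[x-x']).\tag{6}$$

For $u\in[0,1]$, define
$$\begin{aligned}W(u)&=\Psi'(M_k)E_k^{-\alpha/2}\big(\mu(\delta_0+au\delta_1)-\mu(\delta_0)\big)\\&=\Psi'(M_k)E_k^{-\alpha/2}\Big((1+A)p[u]+\sum_{t=1}^{m-1}\big([b_t+b_{m-t}au]-[b_t]\big)\Big),\end{aligned}$$
and let $P=W(1)$. Each term is increasing, concave, and zero at $u=0$. Consequently $W(u)=(1+O(q))p[u]$, $W(u)\ge Pu$, and
$$W(u)+W(1-u)-P\ge\tfrac p2\big([u]+[1-u]-1\big)\ge0.\tag{7}$$
Since the increments of $x^\alpha$ decrease on $x\ge0$, we also have
$$P-W(u)\le(1+O(q))P(1-[u]).\tag{8}$$

Let $g=\delta_i+au\delta_{i-1}+av\delta_{i+1}+x$, where $u,v\in[0,1]$, $[x]=O(p^2)$, and $x$ vanishes at $i$ and $i\pm1$. Then $\langle g,g\rangle=1-a^2(2u-u^2+2v-v^2)+O(p^4)$. With $\tau=W(u)+W(v)$, (5) and Taylor's formula give
$$\operatorname{cost}(g)=\Psi(M_k)+\tau-\tfrac\gamma2\tau^2+[x]+\tfrac{\alpha a^2}2(2u-u^2+2v-v^2)+O(qp^2).\tag{9}$$
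A further perturbation of $g$ of mass $O(p^3)$ is absorbed by the error term.

Put $\Lambda_k=\sum_{l\ge0}2^{-l-1}\Psi(M_{k+l})$, so that $\Lambda_0=\Lambda$ and
$$2\Lambda_k=\Psi(M_k)+\Lambda_{k+1}.\tag{10}$$
In level-$k$ coordinates, the wavelet of level $k+1$ is $(a,1,a)$. All coarser wavelets equal $(a^2,a,1,a,a^2)$ up to mass $O(p^3)$. Thus (9) yields
$$\Lambda_k=\Psi(M_k)+P+(\tfrac12-\gamma)P^2+\tfrac{\alpha a^2}2+O(qp^2).\tag{11}$$

For a level-$k$ basis $\mathcal B$, define its *excess* and its distance from the wavelets by
$$\mathcal E(\mathcal B)=\sum_{g\in\mathcal B}(\operatorname{cost}(g)-\Lambda_k),\qquad V(\mathcal B)=\sum_{g\in\mathcal B}\operatorname{dist}\big(h_f/\|h_f\|_2,\mathcal W\big),$$
where $f$ is the function represented by $g$. Each summand of $V$ is at most $2$, is invariant under translation, and is Lipschitz with respect to $[\cdot]$ near the impulses. We say that $\mathcal B'$ *improves* $\mathcal B$ if
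$$\mathcal E(\mathcal B)-\mathcal E(\mathcal B')\ge c'p^2\big(V(\mathcal B)-V(\mathcal B')\big)_+-Cp.\tag{12}$$

### B. Localized Bases

Let $X$ be an $n\times n$ matrix with zero diagonal and rows $X_i$. For $i\ne j$, the vectors $\delta_i+X_i$ and $\delta_j+X_j$ are orthogonal exactly when
$$X_{ij}+X_{ji}=\Phi(X)_{ij},\qquad\Phi(X)=aS+a(XS+SX^\top)-X(I-aS)X^\top.\tag{13}$$
A *rule* is a matrix $\theta$ with entries in $[0,1]$, zero diagonal, and $\theta_{ij}+\theta_{ji}=1$ for $i\ne j$. We write $\circ$ for the entrywise product, and put $u_i=\theta_{i,i-1}$ and $v_i=\theta_{i,i+1}$, with $u_1=v_n=0$.

**Lemma 1.** *For every rule, the equation $X=\theta\circ\Phi(X)$ has a solution $X=\sum_{l\ge1}a^lX^{(l)}$ with the following properties.*

1. *Each row and column of $a^lX^{(l)}$ has mass at most $(Cp)^l$.*
2. *Row $i$ of $X^{(l)}$ is supported in $[i-l,i+l]$. It depends only on the nodes present in that window and on the restriction of $\theta$ to them.*
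3. *We have $X_{i,i\pm1}\ge0$ and $X^{(1)}=\theta\circ S$. The only nonzero entries of $X^{(2)}$ are $X^{(2)}_{i\mp1,i\pm1}=\theta_{i\mp1,i\pm1}(1-u_iv_i)$.*

By (13), the rows of $I+X$ form a level-$k$ basis. We denote it by $\mathcal B(\theta)$.

*Proof.* Matching powers of $a$ gives $X^{(1)}=\theta\circ S$ and
$$X^{(l)}=\theta\circ\Big(X^{(l-1)}S+SX^{(l-1)\top}-\sum_{s+t=l}X^{(s)}X^{(t)\top}+\sum_{s+t=l-1}X^{(s)}SX^{(t)\top}\Big).$$
The absolute row and column sums of $X^{(l)}$ are bounded by the $l$th Taylor coefficient of the solution of
$$y=2x+4xy+(1+2x)y^2,\qquad y(0)=0.$$
This solution is analytic at $0$, so the sums are at most $C^l$.

By induction and the triangle inequality, $X^{(l)}_{ij}$ vanishes for $|i-j|>l$ and involves only nodes $x$ with $|x-i|+|x-j|\le l$. This proves 2. Each row and column has at most $2l$ nonzero entries, which proves 1 and the convergence of the series. Item 3 follows from the recursion and from $\Phi(X)_{i,i+1}=a+O(a^2)>0$. ∎

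**Lemma 2.** *Every level-$k$ basis $\mathcal B$ is improved by some $\mathcal B(\theta)$ of the same length. At level $0$, this also holds for the family of kernels of any orthogonal $\mathbf H$, with $C$ in place of $Cp$ in (12).*

*Proof.* Call a vector *good* if it is proportional to some $\delta_i+Y_i$ with $Y_{ii}=0$ and $[Y_i]\le\varepsilon$. Two good vectors with the same center $i$ cannot be orthogonal. Let $J$ be the set of centers, so that $n_0=n-|J|$ vectors are bad.

Scale a bad vector so that an entry of largest modulus equals $1$. Then $\|g\|_2^2\le[g]$ and $[g]>1+\varepsilon$, so $M(g)\ge(1-O(q))\sqrt{1+\varepsilon}$. Its cost therefore exceeds that of any vector of any $\mathcal B(\theta)$ by at least $\varepsilon/4$.

We choose $\theta$ as follows. Let $i\ne j$ belong to $J$.

- If $Y_{ij}Y_{ji}\ge0$, choose $\theta_{ij}$ so that $Y_{ij}=\theta_{ij}(Y_{ij}+Y_{ji})$.
- Otherwise, give weight $1$ to an entry of larger modulus and weight $0$ to the other.

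Give all remaining pairs weight $1/2$. Let $X$ be the solution from Lemma 1. Set $Y_i=X_i$ for $i\notin J$, and $D=Y-X$.

Define $Z_{ij}=\theta_{ij}(Y_{ij}+Y_{ji})$ on $J\times J$, and $Z=Y$ elsewhere. The matrices $Y$ and $Z$ differ only on pairs of opposite signs. If $s$ is the smaller modulus in such a pair, the pair contributes $2[s]$ to $[Y-Z]$ and at least $[s]$ to $[Y]-[Z]$. Hence $[Y]-[Z]\ge\frac12[Y-Z]$.

For numbers, $[z]-[x]\ge[z-x]-2\min([z-x],[x])$. It follows that
$$[Y]-[X]\ge\tfrac12[D]-2\Omega,\qquad\Omega=\sum_{i\in J}\sum_j\min([Z_{ij}-X_{ij}],[X_{ij}]).\tag{14}$$
The columns outside $J$ contribute at most $Cpn_0$ to $\Omega$. On $J\times J$, (13) gives $Z-X=\theta\circ(\Phi(X+D)-\Phi(X))$. The terms linear in $D$ have total mass $O(p[D])$, since the rows and columns of $X$ have mass $O(p)$. The $(i,j)$ entry of the quadratic term has mass at most $[D_i][D_j]$, and
$$\min([D_i][D_j],[X_{ij}])\le([D_i]+[D_j])\,[X_{ij}]^{1/2}.\tag{15}$$
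Since $[X_{ij}]\le(Cp)^{|i-j|}$ and $X_{ii}=0$, summation gives $\Omega\le Cpn_0+C\sqrt p\,[D]$. By (6) and (14),
$$\mathcal E(\mathcal B)-\mathcal E(\mathcal B(\theta))\ge(\tfrac\varepsilon4-Cp)n_0+(\tfrac12-C\sqrt p-C\varepsilon)[D]\ge c'(n_0+[D]).$$
The change in $V$ is $O(n_0+[D])$. This proves the first assertion.

The kernels of $\mathbf H$ are orthogonal for the slightly different form $\langle g,g'\rangle-\rho a\,g(1)g'(1)$. We count a good vector centered at $1$, if there is one, as bad, at a loss of $O(1)$. Equation (13) on $J\times J$ acquires the term $\rho aY_{i1}Y_{j1}$. We bound it as in (15), with $[D_i]+[X_{i1}]$ in place of $[D_i]$. Since $\sum_i[X_{i1}]=O(p)$, the additional loss is $O(1)$. ∎

### C. Removal of Defects

A rule is *alternating* if its length is odd and $[\theta_{ij}]\le\eta$ whenever $i$ is odd and $|i-j|=1$.

**Lemma 3.** *Every $\mathcal B(\theta)$ of length $n\ge1$ is improved by some $\mathcal B(\theta')$, where $\theta'$ is alternating and has length at most $n$.*

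*Proof.* **Decomposition of the excess.** Let $g_i=\delta_i+X_i$ and $\tau_i=W(u_i)+W(v_i)\in[0,2P]$. By (9), (11), and Lemma 1,
$$\begin{aligned}\operatorname{cost}(g_i)-\Lambda_k={}&\tau_i-P-\tfrac\gamma2\tau_i^2+(\gamma-\tfrac12)P^2+P^2[X_i^{(2)}]\\&+\tfrac{\alpha a^2}2(2u_i-u_i^2+2v_i-v_i^2-1)+\xi_i,\end{aligned}\tag{16}$$
where the remainder $\xi_i$ defined by this equation is $O(qp^2)$. Put $\zeta_i=[\theta_{i-1,i+1}]+[\theta_{i+1,i-1}]\ge1$, and define
$$\begin{aligned}e(t)&=\big(1-(\gamma+\tfrac12)P\big)\big(W(t)+W(1-t)-P\big)+\alpha a^2t(1-t),\\d_i&=\tfrac\gamma2\tau_i(2P-\tau_i)+P^2\big(\zeta_i[1-u_iv_i]-1\big)+\tfrac12P\tau_i.\end{aligned}$$
We sum (16), using $u_{i+1}=1-v_i$ and $[X^{(2)}]=\sum_{i=2}^{n-1}\zeta_i[1-u_iv_i]$. This gives
$$\mathcal E(\mathcal B(\theta))=\sum_{i=1}^{n-1}e(v_i)+\sum_{i=2}^{n-1}d_i+\sum_{i=1}^n\xi_i+O(p),\tag{17}$$
where the last term comes from the two ends. By (7), $e\ge0$. Since $[1-uv]\ge1-uv\ge1-\frac{u+v}2$ and $\tau_i\ge P(u_i+v_i)$, we also have
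$$d_i\ge\tfrac\gamma2\tau_i(2P-\tau_i)\ge0.\tag{18}$$

**The cost of a defect.** An interior node is *narrow* if $[u_i],[v_i]\le\eta$, and *wide* if $[1-u_i],[1-v_i]\le\eta$. All other nodes, including the ends, are *defects*. Let $n_0$ be their number. Adjacent nondefective nodes have opposite types, because $[t]+[1-t]\ge1$.

Suppose that $\min([t],[1-t])>\eta$. We claim that $e(t)\ge c\eta^2p^2$. By symmetry, take $t\le\frac12$.

- If $1-\alpha\ge p$, then (7) gives $e(t)\ge cp(t^\alpha-t)\ge cp\eta(1-2^{\alpha-1})\ge c\eta p^2$.
- If $1-\alpha<p$, then $\alpha\ge\frac12$, $a=p^{1/\alpha}\ge p/2$, and $t\ge\eta^2$. The term $\alpha a^2t(1-t)$ suffices.

If neither edge at an interior defect $i$ is of this kind, then one of $W(u_i),W(v_i)$ is $O(\eta p)$ and the other is $P-O(\eta p)$. In that case (18) gives $d_i\ge cp^2$. Thus the terms $d_i$ at defects and the terms $e$ on edges touching defects sum to at least $c\eta^2p^2(n_0-2)$.

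**The new rule.** Replace each maximal run of defects by zero or one new node, so that the types alternate and both ends are narrow. If every node is a defect, the result is a single narrow node.

Keep $\theta$ within each retained run. Give all other pairs weights in $\{0,1\}$, with $\theta'_{ij}=0$ when $i$ is narrow and $j$ is its neighbor. The rule $\theta'$ is alternating. New edges have $e=0$, and new interior nodes have $d=0$.

We check that $d_i$ does not increase at the end of a retained run. There, $\zeta_i$ is lowered to $1$, and one or both of $u_i,v_i$ are rounded. By symmetry it suffices to consider the rounding of $v$.

- At a narrow node, $v$ becomes $0$. The first term of $d_i$ does not increase, since $\tau_i\le P$. The second increases by at most $P^2uv\le P^2v/2$. The third decreases by $PW(v)/2\ge P^2v/2$.
- At a wide node, $v$ becomes $1$. The first term does not increase, since $\tau_i\ge P$. The second decreases by at least $\alpha P^2u(1-v)$. By (8), the third increases by at most $(1+O(q))\alpha P^2(1-v)/(2v)$. This is no larger, because $u,v\ge1-\eta$.

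It remains to compare the remainders in (17). Consider a retained node at distance $l$ from the nearest defect. By Lemma 1, its old and new rows differ, after translation, by mass at most $(Cp)^l$. For $l\ge3$, the explicit terms of (16) are unchanged, so $\xi_i$ changes by $O((Cp)^l)$. The other retained nodes, the deleted nodes, and the new nodes number $O(n_0)$, and each contributes $O(qp^2)$. Therefore
$$\mathcal E(\mathcal B(\theta))-\mathcal E(\mathcal B(\theta'))\ge(c\eta^2-Cq)p^2n_0-Cp.$$
The same comparison of rows shows that $V$ changes by $O(n_0)$. This proves (12). ∎

### D. Passage to the Next Level

**Lemma 4.** *If $\theta$ is alternating of length $2n'+1$, then $\mathcal B(\theta)$ is improved by a level-$(k+1)$ basis of length $n'$.*

*Proof.* Let $i,i'$ denote odd nodes and $j,j'$ even nodes. Put $U=(X_{ij})$ and $G=(X_{ii'})$. Define
$$B_{ji}=\langle g_j,\delta_i\rangle,\qquad K_{jj'}=\langle g_j,\delta_{j'}\rangle-\mathbf 1_{j=j'}.$$
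The term of first order in $a$ in $B_{ji}$ is $-a\theta_{ij}S_{ij}$. By Lemma 1, the rows and columns of $U$ and $B$ have mass $O(\eta p)$, and those of $G$ and $K$ have mass $O(p^2)$.

The relations $\langle g_i,g_j\rangle=0$ read $(I+G)B^\top+U(I+K)^\top=0$. Thus $[B^\top+U]\le Cp^2([B]+[U])$, which implies
$$[B]\le2[U],\qquad[B^\top+U]\le Cp^2[U].\tag{19}$$

**The new basis.** Replace each odd vector $g_i$ by $\delta_i$. These impulses are orthonormal. The projections
$$\hat g_j=g_j-\sum_iB_{ji}\delta_i$$
are orthogonal to them. Their Gram matrix is $\Delta-BB^\top$, where $\Delta$ is diagonal with entries $\langle g_j,g_j\rangle=1+O(p^2)$.

Multiply the matrix with rows $\hat g_j$ on the left by $(I-BB^\top\Delta^{-1})^{-1/2}$. The resulting rows $g'_j$ have Gram matrix $\Delta$, so they form a level-$(k+1)$ basis $\mathcal B'$ of length $n'$. The Taylor coefficients of $(1-x)^{-1/2}$ lie in $[0,1]$. Hence
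$$\sum_j[g'_j-\hat g_j]\le C[B]\sum_{l\ge1}(C\eta p)^{2l-1}\le C\eta p[U].\tag{20}$$
The same series shows that $[g_j'-g_j]=O(\eta p)$ for each $j$.

**Mass lost by the odd vectors.** Put $\pi_{ij}=\mu(\delta_i+U_{ij}\delta_j)-\mu(\delta_i)$ and $\Pi=\sum_{i,j}\pi_{ij}$. By (5), $\pi_{ij}=(1+O(q))[U_{ij}]$. Each term of (3) involves at most one even node. Together with (5), this gives
$$\mu(g_i)\ge\mu(\delta_i)+\sum_j\pi_{ij}+\tfrac12[G_i].$$
Since $U_{i,i\pm1}\ge0$, we have $\langle g_i,g_i\rangle\le1+2[X_i]^2\le1+C\eta p[X_i]$. It follows that each $M(g_i)\ge M_k$, and that
$$\sum_i\big(M(g_i)-M_k\big)\ge E_k^{-\alpha/2}(1-C\eta p)\big(\Pi+\tfrac12[G]\big).\tag{21}$$

**Mass gained by the even vectors.** Let $g_j^+=g_j+\sum_iU_{ij}\delta_i$. We claim that
$$\mu(g_j^+)\le\mu(g_j)+\sum_i\pi_{ij}.\tag{22}$$
Each term of (3) involves at most one odd node, so the indices $i$ can be treated separately.

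If $|i-j|\ge3$, the triangle inequality bounds the increase by $\mu(\delta_i)[U_{ij}]=\pi_{ij}$. If $|i-j|=1$, then $X_{ji},U_{ij}\ge0$. For the terms between $j$ and $i$, concavity gives
$$[b_t+b_{m-t}(X_{ji}+U_{ij})]-[b_t+b_{m-t}X_{ji}]\le[b_t+b_{m-t}U_{ij}]-[b_t].$$
The other terms involving $i$ increase by at most $(1+A)[U_{ij}]$ in total. These bounds sum to $\pi_{ij}$, which proves (22).

By (19), $\sum_j[\hat g_j-g_j^+]\le Cp^2[U]$. Moreover,
$$\langle g_j,g_j\rangle-\langle\hat g_j,\hat g_j\rangle=\sum_iB_{ji}^2\le C\eta p[B_j].$$
Combining these facts with (20) and (22), we obtain
$$\sum_j\big(M(g'_j)-M(g_j)\big)_+\le E_k^{-\alpha/2}(1+C\eta p)\Pi.\tag{23}$$

**Comparison of the costs.** For odd $i$, we have $M(g_i)=M_k+O(\eta p)$. On this range, $\Psi'\ge\Psi'(M_k)-C\eta p$. For even $j$, both $M(g_j)$ and $M(g'_j)$ equal $M_k+2p(1+O(\eta))$. On that range, $\Psi'\le\Psi'(M_k)-\gamma p$.

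For $\eta$ small, (21) and (23) therefore show that the total cost decreases by at least $cp([U]+[G])$. The change in $V$ is $O([U]+[G])$, and the impulses contribute nothing to $V$. Finally, by (10) and (11), the level-$k$ excess of $\{\delta_i\}\cup\{g_j'\}$ is
$$\mathcal E(\mathcal B')+\Psi(M_k)-\Lambda_k=\mathcal E(\mathcal B')+O(p).$$
This proves (12). ∎

### E. Proof of Part 1

Let $\mathcal F$ be the family of kernels of $\mathbf H$, extended by zero. Since $E_0\langle f_n,f_n\rangle=1+\rho^2f_n(1)^2$, we have $M(f_n)\le[f_n]$. Hence
$$N(\mathcal C(\mathbf H)-\Lambda)\ge\mathcal E(\mathcal F).$$

Lemma 2 turns $\mathcal F$ into a level-$0$ basis $\mathcal B_0$. Lemmas 2–4 then produce level-$k$ bases $\mathcal B_k$ of length at most $N/2^k$, each improving its predecessor. Eventually the basis is empty and its excess is zero. The losses in (12) sum to at most $C\sum_kq^{2^k}\le C$. Thus $\mathcal E(\mathcal B_k)\ge-C$ for all $k$, and $\mathcal E(\mathcal F)\ge-C$. This is the lower bound.

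For $N=2^K$, the wavelets contribute $\sum_{k<K}2^{-k-1}\Psi(M_k)$ to $\mathcal C(\mathrm{OpWT})$. Every $M_k$ is $1+O(q)$, and so is the mass of the one remaining kernel. Hence $\mathcal C(\mathrm{OpWT})=\Lambda+O(1/N)$.

### F. Proof of Part 2

Under the hypothesis, $\mathcal E(\mathcal F)=o(N)$. Fix $k$ and sum (12) over the steps leading from $\mathcal F$ to $\mathcal B_k$. Since $\mathcal E(\mathcal B_k)\ge-C$, we get
$$V(\mathcal F)\le V(\mathcal B_k)+o(N)\le2^{1-k}N+o(N).$$
As $k$ is arbitrary, $V(\mathcal F)=o(N)$.

Finally, $h_{f_n}$ differs from $h_n$ only by the entry $-\rho f_n(1)$ at position $0$. By (1) and Parseval's identity, $\sum_nf_n(1)^2\le(1-\rho^2)^{-1}$. Therefore
$$\sum_n\operatorname{dist}(h_n,\mathcal W)\le V(\mathcal F)+O(\sqrt N)=o(N).\qquad∎$$

## Appendix C: Proof of Theorem 2

### A. Proof of Part 1

In a block of eight samples, let $f$ be the kernel of the level-$2$ wavelet. The level-$0$ kernels in this block are $\lambda\delta_i$, where $\lambda=E_0^{-1/2}$ and $i$ is at distance $1$ or $3$ from the center of $f$. Rotate one such pair into
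$$\lambda\delta_i\cos t+f\sin t,\qquad f\cos t-\lambda\delta_i\sin t.$$
The transform remains orthogonal. Since $\alpha>1$, the sum of the two costs is differentiable at $t=0$, with derivative
$$\alpha\lambda^{\alpha-1}f(i)\Psi'(M_0)-\alpha\lambda f(i)^{\alpha-1}\Psi'(M_2).$$
As $\alpha\ne2$, this vanishes for only one positive value of $f(i)$. But $b_1>b_3>0$, so it is nonzero for some choice of $i$. A fixed small rotation then lowers the cost of the block. Applying it in all $N/8$ blocks proves the claim.

### B. Proof of Part 2

Constants may now depend on $\alpha$ and $\Psi$, and $(\cdot,\cdot)$ denotes the Euclidean inner product. With $c_l=\binom{2l}l4^{-l}$, we have $\varphi(d)=\sum_{l\ge0}c_lc_{l+|d|}\rho^{2l+|d|}$. Thus
$$0<\varphi(d)\le\frac{\rho^{|d|}}{1-\rho^2},\qquad\|\varphi-\delta_0\|_1=O(\rho).$$
Let $\chi=\varphi*\varphi^{\alpha-1}$, the power being entrywise. Define the even sequence $\beta$ by $\beta(0)=0$ and $\beta(d)=\frac\alpha2\Psi'([\varphi])\chi(d)$ for $d\ne0$. Then $\|\beta\|_1=O(\rho^{\alpha-1})$.

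Put $\bar\Psi(t)=\Psi(\min(t,2))$. We claim that, for small $\rho$, every $u\in\ell_1(\mathbb Z)$ with $\|u\|_2=1$ satisfies
$$\bar\Psi([\varphi*u])\ge\Psi([\varphi])+(u,\beta*u).\tag{24}$$
After a translation and a change of sign, $u(0)=\|u\|_\infty$. Write $u=u(0)\delta_0+x$ and $\zeta=\|x\|_2$. We choose a small $\varepsilon$ first, and then $\rho_0\le\varepsilon$.

Suppose that $\zeta\le\varepsilon$, and let $e=\varphi*u-\varphi=(u(0)-1)\varphi+\varphi*x$. Then $\|e-x\|_2\le C\varepsilon\zeta$. Away from $0$, all entries of $\varphi$ and $\varphi+e$ lie in $[-C\varepsilon,C\varepsilon]$. On that interval, $|t|^\alpha$ is strongly convex with modulus $c\varepsilon^{\alpha-2}$. Using ordinary convexity for the entry at $0$, we obtain
$$[\varphi*u]\ge[\varphi]+\tau,\qquad\tau=\alpha(\chi,x)+(c\varepsilon^{\alpha-2}-C)\zeta^2.$$
Since $\alpha>1$, we have $|\tau|\le C\zeta$ with $C$ independent of $\varepsilon$. Monotonicity and Taylor's formula give
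$$\bar\Psi([\varphi*u])\ge\Psi([\varphi])+2(\beta,x)+(c\varepsilon^{\alpha-2}-C)\zeta^2.$$
On the other hand, $(u,\beta*u)=2(\beta,x)+O(\zeta^2)$. Since $\alpha<2$, (24) follows for small $\varepsilon$.

Suppose now that $\zeta>\varepsilon$. Then $[u]\ge\|u\|_\infty^{\alpha-2}\ge(1-\varepsilon^2)^{\alpha/2-1}>1$. Young's inequality gives $[\varphi*u]\ge(1-O(\rho))[u]$. For small $\rho$, the left side of (24) thus exceeds $\Psi(1)$ by a fixed amount. The right side tends to $\Psi(1)$ uniformly in $u$ as $\rho\to0$. This proves (24).

Given $\mathbf H$, extend its rows by zero, and define $\tilde f_n$ by (1) for all $j\in\mathbb Z$. Then $\tilde f_n=\varphi*u_n$, where $u_n$ decays exponentially and has the same Fourier modulus as $h_n$. Hence $\|u_n\|_2=1$, and
$$\sum_n(u_n,\beta*u_n)=\sum_n(h_n,\beta*h_n)=N\beta(0)=0.$$
Summing (24) gives $\sum_n\bar\Psi([\tilde f_n])\ge N\Psi([\varphi])$.

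Next, $[\tilde f_n]-[f_n]=\frac q{1-q}|f_n(1)|^\alpha$. Since $\sum_nf_n(1)^2\le(1-\rho^2)^{-1}$, Hölder's inequality bounds the sum of these differences by $CN^{1-\alpha/2}$. Also, $[f_n]\ge\|f_n\|_2^\alpha\ge(1+\rho)^{-\alpha}\ge\frac12$, and $\bar\Psi\le\Psi$ is Lipschitz on $[\frac12,\infty)$. The lower bound follows.

Finally, the kernels of the APT are the rows of
$$(\mathbf{LL}^\top)^{-1/2}=\sum_{l\ge0}c_l(\mathbf I-\mathbf{LL}^\top)^l.$$
The absolute row sums of $\mathbf I-\mathbf{LL}^\top$ are at most $3\rho$. For $l<\min(n-1,N-n)$, row $n$ of the $l$th term agrees with its counterpart on $\mathbb Z$. The $n$th kernel thus differs from $\varphi(\cdot-n)$ by $O((3\rho)^{\min(n-1,N-n)})$ in $\ell_1$, and hence in $\ell_\alpha$. Summing over $n$ gives $\mathcal C(\mathrm{APT})=\Psi([\varphi])+O(1/N)$. ∎
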